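# STANDARD DEVIATION AND THE SPREADS OF COHERENT RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spread $\mathcal R(X)+\mathcal R(-X)$ of a coherent risk measure is the gap between the ask and bid prices it sets. For an expectation-bounded measure, it is twice the symmetrization of the associated deviation measure. The multiples of standard deviation that are spreads on the bounded random variables are determined here for every probability space. With finitely many states, the largest multiple has an explicit formula involving the square root of a covariance matrix. In general, a positive multiple is possible if and only if the space is purely atomic and the square roots of the atom probabilities are summable.

On all other spaces, the best factor within which a spread can match standard deviation is shown to be $\sqrt2$. All attainable pairs of lower and upper bounds are identified for those spaces and for finitely many equally likely states.

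On atomless spaces, every lower semicontinuous, law-invariant, symmetric deviation measure dominated by the range is shown to lie within a factor 2 of a spread, and this factor is sharp. On such spaces, minimizing the spread of any expectation-bounded coherent risk measure can yield nearly twice the minimum variance, already with two assets.

**Keywords:** *deviation measures, coherent risk measures, symmetrization, bid-ask spread, risk envelopes, constant width.*

## 1 Introduction

Standard deviation is the customary yardstick of uncertainty in finance, and coherency in the sense of Artzner, Delbaen, Eber and Heath [5] is the customary test of a risk measure. Rockafellar, Uryasev and Zabarankin [12] brought the two into one framework by pairing deviation measures with expectation-bounded risk measures. To accommodate standard deviation, they had to go outside the coherent class. A coherent deviation measure assigns at most $p$ to a unit gain of small probability $p$, whereas standard deviation assigns about $\sqrt p$.

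This obstacle concerns only one side of a distribution, and [12] supplies an operation that removes it. The *symmetrization* of a deviation measure averages its values at $X$ and $-X$. Apart from a factor 2, the result is the *spread* between the ask and bid prices set by the risk measure, as in conic finance [11]. Might standard deviation be obtained from a coherent risk measure in this way? If not, how nearly?

The closest earlier result that we know of is due to Bellini, Fadina, Wang and Wei [6]. They showed on atomless spaces that, under mild regularity, a law-invariant symmetric deviation measure that is additive on comonotonic variables is a mixture of spreads of conditional value-at-risk. Standard deviation lacks that additivity, so their theorem leaves the question open.

We start with a lower bound that holds for every coherent risk measure on every probability space, without law invariance or semicontinuity. It sharpens what can be obtained from Jung's inequality [9] between circumradius and diameter. A matching construction then identifies exactly which multiples of standard deviation are spreads on the bounded random variables. None is, unless the space consists of atoms whose probabilities have summable square roots.

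We turn next to approximation. When exact representation is impossible, the best factor jumps from 1 to $\sqrt2$. For expectation-bounded measures, this jump occurs as soon as the space of random variables is infinite-dimensional. For equally likely states, we find the entire trade-off between the size of a spread and its accuracy.

The last part gives two further sharp bounds on atomless spaces. Without the comonotonic additivity in [6], a representation still holds within a factor 2, assuming lower semicontinuity and domination by the range. In portfolio selection, no expectation-bounded coherent measure has a spread whose minimization guarantees the minimum variance within a factor below 2.

## 2 Spreads and Risk Monitors

Throughout, $(\Omega,\mathcal M,P)$ is a probability space in which some event has probability strictly between 0 and 1. When we speak of $n$ *states*, we mean that $\Omega$ consists of $n$ points, each an event of positive probability. We write $X_\pm=\max\{\pm X,0\}$ and
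$$\sigma(X)=\|X-EX\|_2,\qquad \sigma_\pm(X)=\|(X-EX)_\pm\|_2 .$$
The Euclidean norm on $\mathbb R^n$ is $|\cdot|$, and the coordinate vectors are $e_i$. As in [12], a *deviation measure* is a sublinear functional that is unchanged by adding constants, vanishes on constants, and is positive elsewhere.

**Definition 1** (coherency and spread). *A functional $\mathcal R:\mathcal L^\infty\to\mathbb R$ is a coherent risk measure if it is sublinear, nonincreasing, and has $\mathcal R(X+C)=\mathcal R(X)-C$ for constants $C$. It is expectation-bounded if $\mathcal R(X)>-EX$ for nonconstant $X$. Its spread is*
$$\mathcal W(X)=\mathcal R(X)+\mathcal R(-X).$$

A coherent risk measure on $\mathcal L^2$ is finite on $\mathcal L^\infty$, so our lower bounds cover all the coherent measures of [12]. For a sublinear $\mathcal R$, being nonincreasing is equivalent to having $\mathcal R(X)\le0$ for $X\ge0$. With $n$ states, it suffices to check this on the $n$ state indicators.

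The spread is a seminorm vanishing on constants. If $\mathcal R$ is expectation-bounded, then $\mathcal D(X)=\mathcal R(X)+EX$ is a coherent deviation measure with symmetrization $\frac12\mathcal W$.

Any finite deviation measure that depends only on the two numbers $\mathcal R(X)$ and $\mathcal R(-X)$ is a multiple of $\mathcal W$. Indeed, invariance under constants makes it a function of their sum, and homogeneity makes that function linear.

**Definition 2** (attainable bounds). *For $0<a\le b<\infty$, a coherent risk measure attains $(a,b)$ if*
$$a\,\sigma(X)\le\mathcal W(X)\le b\,\sigma(X)\quad\text{for all }X\in\mathcal L^\infty .$$
*The pair is attainable if some coherent risk measure attains it.*

A convex combination of risk measures attains the corresponding combination of pairs. Nothing is gained by using different measures for the two prices, since bounds on $\mathcal R_1(X)+\mathcal R_2(-X)$ pass to the spread of $\frac12(\mathcal R_1+\mathcal R_2)$.

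**Example 1** (standard deviation and semideviation). *With $n$ states of probabilities $p_i$, the functional $\frac w2\sigma(X)-EX$, $w>0$, has spread $w\sigma$. It is coherent exactly when*
$$w\le2\min_i\sqrt{p_i/(1-p_i)}.$$
*On any space, the coherent risk measure $\sigma_-(X)-EX$ attains $(1,\sqrt2)$.*

**Detail.** The first assertion comes from testing the state indicators. The second measure is coherent by [12, Example 6]. Its spread is $\sigma_++\sigma_-$, while $\sigma^2=\sigma_+^2+\sigma_-^2$. □

Adapting a term from [12], we call a linear functional $q$ on $\mathcal L^\infty$ a *monitor* of $\mathcal R$ if $q(X)\le\mathcal R(-X)$ for all $X$. Expectations under the densities in a risk envelope are examples, but countable additivity will not be needed.

**Proposition 1** (properties of monitors). *The monitors of a coherent risk measure satisfy:*

(M1) *$q(1)=1$, and $q(X)\ge0$ when $X\ge0$;*

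(M2) *$q(X)-q'(X)\le\mathcal W(X)$ for any two monitors $q,q'$;*

(M3) *for every event $A$, some monitor has $q(1_A)\ge\mathcal W(1_A)$;*

(M4) *if $\mathcal R$ is expectation-bounded, then $E$ is a monitor.*

**Proof.** For M1, use $q(\pm1)\le\pm1$ and $-q(X)\le\mathcal R(X)\le0$. For M2, add $q(X)\le\mathcal R(-X)$ to $-q'(X)\le\mathcal R(X)$. The Hahn–Banach theorem gives a monitor with $q(1_A)=\mathcal R(-1_A)$, and this yields M3 because $\mathcal R(1_A)\le0$. Finally, M4 is the inequality $EX\le\mathcal R(-X)$. □

By a *partition* $\pi$ we mean a division of $\Omega$ into events $A_1,\dots,A_n$, $n\ge2$, of probabilities $p_i>0$. Their indicators $1_i$ have standard deviations $\sigma_i=\sqrt{p_i(1-p_i)}$ and covariance matrix
$$\Gamma=\operatorname{diag}(p)-pp^{\mathsf T}.$$
Let $G$ be the positive semidefinite square root of $\Gamma$, and put
$$s_\pi=\sum_i\sigma_i,\qquad \tau_\pi=\operatorname{tr}G .$$
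The signs of the entries of $G$ will be decisive. They are an instance of a known property of M-matrices [1], and we include the short argument.

**Proposition 2** (square root of the covariance). *For $X=\sum_ix_i1_i$ one has $|Gx|=\sigma(X)$. The rows of $G$ sum to zero, $G_{ij}\le0$ for $i\ne j$, and $0\le G_{ii}\le\sigma_i$. In particular, $\tau_\pi\le s_\pi$.*

**Proof.** We have $|Gx|^2=x^{\mathsf T}\Gamma x=\sigma^2(X)$. Taking $X=1$ gives the row sums, and taking $X=1_i$ gives $G_{ii}\le|Ge_i|=\sigma_i$.

The matrix $I-\Gamma$ has nonnegative entries, and its eigenvalues lie in $[0,1]$. On that interval $\sqrt{1-t}=1-\sum_{k\ge1}d_kt^k$ with all $d_k>0$. Hence $G=I-\sum_kd_k(I-\Gamma)^k$, which is nonpositive off the diagonal. □

**Theorem 1** (lower bound for all coherent measures). *If $(a,b)$ is attainable, then for every partition $\pi$,*
$$a\,s_\pi-\frac b{\sqrt2}\,\tau_\pi\le1 .$$

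**Proof.** Consider the variables $X=\sum_ix_i1_i$ of mean zero, normed by $\sigma$. The map $X\mapsto Gx$ takes them isometrically into the hyperplane of vectors with coordinate sum zero. It is onto, since both spaces have dimension $n-1$. Let $Z_i$ be the variable mapped to $e_i-n^{-1}(1,\dots,1)$. Then $\sigma(Z_i-Z_j)=\sqrt2$ for $i\neq j$.

Put $c_{ij}=-G_{ij}\ge0$ for $i\ne j$. The zero row sums give
$$Ge_i=\sum_{j\ne i}c_{ij}(e_i-e_j),\qquad \sum_{i<j}c_{ij}=\tfrac12\tau_\pi .$$
It follows that
$$1_i-p_i=\sum_{j\ne i}c_{ij}(Z_i-Z_j),$$
because both sides have mean zero and the same image.

By M3, choose monitors with $q_i(1_i)\ge a\sigma_i$. Using M1, the symmetry of $c_{ij}$, and M2, we get
$$a\,s_\pi-1\le\sum_iq_i(1_i-p_i)=\sum_{i<j}c_{ij}\,(q_i-q_j)(Z_i-Z_j)\le\sqrt2\,b\sum_{i<j}c_{ij}=\frac b{\sqrt2}\,\tau_\pi .\qquad\square$$

With $n$ states, attaining $(a,b)$ means fitting a convex set of width at least $a$ and diameter at most $b$ into the simplex of probability densities, in the $\mathcal L^2$ metric. Jung's theorem [9] places such a set in a ball of radius $b\sqrt{(n-1)/(2n)}$. That gives the inequality of Theorem 1 with $s_\pi\sqrt{1-1/n}$ in place of $\tau_\pi$. The two quantities agree for equal probabilities. In general it is $\tau_\pi$ that gives the exact answer when $a=b$, as we show next.

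## 3 Exact Representation of Standard Deviation

**Definition 3** (spread constant of a probability space). *Let*
$$\kappa_\pi=s_\pi-\frac{\tau_\pi}{\sqrt2},\qquad \kappa(P)=\sup_\pi\kappa_\pi .$$

By Proposition 2, $(1-1/\sqrt2)s_\pi\le\kappa_\pi\le s_\pi$, so these numbers are positive.

Our construction uses a body of constant width introduced by Arman, Bondarenko, Nazarov, Prymak and Radchenko [3] to answer a question about volume. Up to scale, the function $h$ below is its support function.

**Proposition 3** (an asymmetric half of the Euclidean norm). *For $s,t\ge0$ let*
$$g(s,t)=\begin{cases}s/\sqrt2&\text{if }s\ge t,\\ \sqrt{s^2+t^2}-t/\sqrt2&\text{if }s\le t,\end{cases}$$
*and put $h(z)=g(|z_+|,|z_-|)$ on $\mathbb R^n$. Then $h$ is sublinear, is positive away from the origin, and satisfies $h(z)+h(-z)=|z|$.*

**Proof.** The last two properties can be read from the formula. For sublinearity, we claim that
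$$g(s,t)=\max\{\alpha s+(\beta-1/\sqrt2)\,t\mid \alpha\ge0,\ \beta\ge1/\sqrt2,\ \alpha^2+\beta^2\le1\}.$$
When $s\le t$, the unit vector along $(s,t)$ is feasible and hence optimal. When $s\ge t$, every feasible point has
$$\alpha s+\beta t=\alpha(s-t)+(\alpha+\beta)t\le(s+t)/\sqrt2,$$
with equality at $\alpha=\beta=1/\sqrt2$. This proves the claim. Thus $h$ is a maximum of nonnegative combinations of the sublinear functions $|z_+|$ and $|z_-|$. □

**Theorem 2** (multiples of standard deviation that are spreads). *For $w>0$, the functional $w\sigma$ is the spread of a coherent risk measure on $\mathcal L^\infty$ if and only if*
$$w\,\kappa(P)\le1 .$$

(a) *With $n$ states of probabilities $p_1,\dots,p_n$,*
$$\kappa(P)=\sum_{i=1}^n\sqrt{p_i(1-p_i)}-\frac1{\sqrt2}\operatorname{tr}\Big[\big(\operatorname{diag}(p)-pp^{\mathsf T}\big)^{1/2}\Big].$$

(b) *In general, $\kappa(P)<\infty$ if and only if $P$ is purely atomic and its atom probabilities satisfy $\sum_k\sqrt{p_k}<\infty$.*

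**Proof.** Necessity is Theorem 1 with $a=b=w$.

For sufficiency, fix a partition with $w\kappa_\pi\le1$. On variables $X=\sum_ix_i1_i$ define
$$\mathcal R_\pi(X)=w\,h(-Gx)-\sum_ir_ix_i,\qquad r_i=w\Big(\sigma_i-\frac{G_{ii}}{\sqrt2}\Big)+(1-w\kappa_\pi)\,p_i .$$
This functional is sublinear and has spread $w|Gx|=w\sigma(X)$. The $r_i$ sum to 1 and $G$ annihilates constant vectors, so $\mathcal R_\pi(X+C)=\mathcal R_\pi(X)-C$.

It remains to check monotonicity. By Proposition 2, the positive part of $Ge_i$ has norm $G_{ii}$. The coordinates of its negative part sum to $G_{ii}$, so that part has norm at most $G_{ii}$. Therefore
$$h(Ge_i)=\frac{G_{ii}}{\sqrt2},\qquad h(-Ge_i)=\sigma_i-\frac{G_{ii}}{\sqrt2}.$$
This gives $\mathcal R_\pi(1_i)=-(1-w\kappa_\pi)p_i\le0$, and $\mathcal R_\pi$ is coherent.

If $w\kappa(P)\le1$, the construction is available for every $\pi$. The functionals $X\mapsto\mathcal R_\pi(E[X|\pi])$ are coherent on $\mathcal L^\infty$ and bounded in absolute value by $\|X\|_\infty$. Direct the partitions by refinement, modulo null sets. By Tychonoff's theorem, a subnet converges pointwise, and its limit is coherent. Since $E[X|\pi]\to X$ in $\mathcal L^\infty$ along the net, the limit has spread $w\sigma$.

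For (a), let $\pi$ be the partition into states. The construction represents $w\sigma$ for $w=1/\kappa_\pi$. The necessity already proved then gives $\kappa(P)\le\kappa_\pi$.

For (b), the inequalities $\sqrt p-p\le\sqrt{p(1-p)}\le\sqrt p$ show that $\kappa(P)$ is finite exactly when $\sum_i\sqrt{P(A_i)}$ is bounded over all partitions. An atomless part of probability $c>0$, cut into $n$ equal pieces, contributes $\sqrt{cn}$, which is unbounded. On a purely atomic space the supremum is $\sum_k\sqrt{p_k}$, as one sees by isolating finitely many atoms and by the subadditivity of the square root. □

For instance, a positive multiple of standard deviation is a spread when the atom probabilities are $2^{-k}$, but not when they are proportional to $k^{-2}$.

**Example 2** (equally likely states). *With $n$ equally likely states, the largest multiple is*
$$w_n=\Big(\sqrt{n-1}-\frac{n-1}{\sqrt{2n}}\Big)^{-1}.$$
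*For $0<w\le w_n$, the functional $\mathcal D(X)=w\,g(\sigma_-(X),\sigma_+(X))$ is a coherent deviation measure with symmetrization $\frac w2\sigma$.*

**Detail.** Here $G$ is $n^{-1/2}$ times the orthogonal projection onto the vectors with coordinate sum zero. Hence $s_\pi=\sqrt{n-1}$, $\tau_\pi=(n-1)/\sqrt n$ and $r_i=1/n$. The construction gives $\mathcal R_\pi(X)=\mathcal D(X)-EX$. □

The value $w_n$ in this symmetric case is equivalent to the classical sharp bound on the inradius of a body of constant width; see [4, Remark 3.15].

With unequal probabilities, the weights $r_i$ can differ from the $p_i$, and Theorem 2 makes no claim of expectation-boundedness. If that property is required, the size of the largest multiple is governed by the *second* rarest state. In Example 1 it was governed by the rarest.

**Proposition 4** (effect of expectation-boundedness). *Suppose there are $n\ge3$ states with $p_1\le\dots\le p_n$, and let $\gamma=\sqrt{p_2/(1-p_2)}$. Then $w\sigma$ is the spread of an expectation-bounded coherent risk measure if $0<w\le\gamma$, and only if $w<30\gamma$.*

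**Proof.** Put $V_i=(1_i-p_i)/\sigma_i$. For $w\le\gamma$ and $0<\theta<1$, the sublinear functional
$$\mathcal R(X)=\tfrac w2\big(\sigma(X)-\theta E[XV_1]\big)-EX$$
is expectation-bounded and has spread $w\sigma$. For $j\ge2$ we have $\mathcal R(1_j)\le w\sigma_j-p_j\le0$. Also $\mathcal R(1_1)=\frac w2(1-\theta)\sigma_1-p_1\le0$ when $\theta$ is close to 1. So $\mathcal R$ is then coherent.

Conversely, take monitors $q_1,q_2$ from M3 for the first two states, and write $q_i(X)-EX=E[XY_i]$. Then $E[Y_iV_i]\ge w-\gamma$. By M2 and M4, each of $Y_1$, $Y_2$ and $Y_1-Y_2$ has $\mathcal L^2$ norm at most $w$.

Write $\|Y_1-Y_2\|_2=2w\sin\psi$ with $0\le\psi\le30^\circ$. The parallelogram law gives $\|Y_1+Y_2\|_2\le2w\cos\psi$. The unit vectors $V_1,V_2$ are negatively correlated, so they form an angle $2\varphi$ with $45^\circ\le\varphi\le90^\circ$. Consequently
$$2(w-\gamma)\le\tfrac12E[(Y_1+Y_2)(V_1+V_2)]+\tfrac12E[(Y_1-Y_2)(V_1-V_2)]\le2w\cos(\varphi-\psi).$$
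Hence $w\le\gamma/(1-\cos15^\circ)<30\gamma$. □

## 4 Best Approximation of Standard Deviation

We now allow $a<b$. Put
$$m=\sup_{A\in\mathcal M}\sigma(1_A)\le\tfrac12 .$$
Since $\mathcal W(1_A)\le1$ by M1 and M3, every attainable pair has $am\le1$. The following family of measures reaches this limit.

**Example 3** (semideviation with a deductible). *For $\lambda>0$, call $Z\in\mathcal L^2$ admissible if $Z\ge0$, $EZ\le1$ and $\|Z\|_2\le\lambda$. Then*
$$\mathcal R_\lambda(X)=\sup_{Z\text{ admissible}}E[-X(1+Z-EZ)]=-EX+\min_{t\ge0}\big\{t+\lambda\|(EX-X-t)_+\|_2\big\}$$
*is coherent, expectation-bounded, law-invariant and finite on $\mathcal L^2$. Its spread is at most $\sqrt2\lambda\sigma$. Its spread is at least $a\sigma$ provided that, for each $Y$ with mean 0 and variance 1, some constant $c$ makes both $a(Y-c)_+$ and $a(Y-c)_-$ admissible.*

**Detail.** The variables $1+Z-EZ$ form a bounded set of probability densities in $\mathcal L^2$, which gives coherency and finiteness. Taking $Z$ to be a small multiple of $(EX-X)_+$ gives expectation-boundedness. The second formula, which shows law invariance, is Lagrangian duality for the constraint $EZ\le1$. That constraint holds strictly at $Z=0$.

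The spread is the supremum of $E[(X-EX)(Z-Z')]$ over admissible $Z,Z'$. Nonnegativity gives $\|Z-Z'\|_2^2\le2\lambda^2$, and the upper bound follows. For the lower bound, take $Y=(X-EX)/\sigma(X)$, $Z=a(Y-c)_+$ and $Z'=a(Y-c)_-$. □

For $\lambda\le1$, these densities form the known risk envelope of $\lambda\sigma_-(X)-EX$; see [2]. The minimization formula resembles that of Krokhmal's higher moment measures [10], with the threshold restricted to one side of the mean.

**Theorem 3** (the factor $\sqrt2$). *On every probability space, a pair satisfying*
$$am\le1,\qquad b\ge\sqrt2\,a$$
*is attained by the expectation-bounded measure $\mathcal R_a$. These two conditions are also necessary in each of the following cases:*

(a) *for attainment by any coherent risk measure, when $\kappa(P)=\infty$;*

(b) *for attainment by an expectation-bounded coherent risk measure, when $\mathcal L^2$ is infinite-dimensional.*

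*In particular, on an atomless space the attainable pairs are exactly those with $a\le2$ and $b\ge\sqrt2a$.*

**Proof.** Let $Y$ have mean 0 and variance 1, and let $A=\{Y>0\}$. Then
$$EY_-=EY_+=E[Y(1_A-P(A))]\le m,\qquad \|Y_\pm\|_2\le1 .$$
So Example 3 applies with $\lambda=a$ and $c=0$.

In case (a), Theorem 1 and $\tau_\pi\le s_\pi$ give $(a-b/\sqrt2)s_\pi\le1$ for all $\pi$. Since $s_\pi\ge\kappa_\pi$ is unbounded, $b\ge\sqrt2a$.

In case (b), for each $n\ge2$ there is a partition into $n$ events. The variables $U_i=1_i/\sqrt{p_i}$ are orthonormal, and M3 gives monitors with
$$q_i(U_i)\ge a\sqrt{1-p_i}\ge a(1-p_i).$$
By M2 and M4, $q_i(X)\le EX+b\sigma(X)\le(1+b)\|X\|_2$. Hence $\sum_{j\ne i}q_i(U_j)\le(1+b)\sqrt{n-1}$. Averaging the inequality $(q_i-q_j)(U_i-U_j)\le\sqrt2\,b$ over all pairs $i\ne j$ now yields
$$2a\Big(1-\frac1n\Big)-\frac{2(1+b)}{\sqrt{n-1}}\le\sqrt2\,b .$$
Let $n\to\infty$. □

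The least attainable ratio $b/a$ is therefore either 1 or $\sqrt2$ on every probability space. With finitely many states it is 1, but only for small spreads. For equally likely states, the passage between the two values can be described completely.

**Theorem 4** (all attainable pairs for equally likely states). *With $n$ equally likely states, where $m=\sqrt{\lfloor n/2\rfloor\lceil n/2\rceil}/n$, a pair $0<a\le b$ is attainable if and only if*
$$am\le1,\qquad a\sqrt{n-1}-b\,\frac{n-1}{\sqrt{2n}}\le1 .$$
*It is then attained by a law-invariant, expectation-bounded measure.*

**Proof.** Necessity follows from Theorem 1 and the bound $am\le1$.

Put $k=\sqrt{n-1}$. The second condition says that $b\ge\beta(a)$ for the affine function $\beta(a)=\sqrt{2n}\,(ak-1)/k^2$, which has $\beta(w_n)=w_n$. Example 2 covers $a\le w_n$. By taking convex combinations, it suffices to attain the single pair $(1/m,\beta(1/m))$.

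Set $r=\sqrt n\,(k-m)/k^2$, so that
$$\beta(1/m)=\frac{\sqrt2\,r}m,\qquad \frac{rk}{\sqrt n}+\frac mk=1 .$$
We apply Example 3 with $a=1/m$ and $\lambda=r/m$. Given $Y$ with mean 0 and variance 1, we must find $c$ such that $Z=(Y-c)_+$ and $V=(Y-c)_-$ both have mean at most $m$ and norm at most $r$.

At $c=0$ both means are at most $m$, as in the proof of Theorem 3. If both norms are at most $r$, we are done. Otherwise, replacing $Y$ by $-Y$ if necessary, we have $\|Y_+\|_2>r$. Choose $c>0$ with $\|Z\|_2=r$. Then $EZ\le m$, and only $V$ remains to be checked.

A nonnegative variable on $n$ equally likely states has $EZ\ge\|Z\|_2/\sqrt n$. With $v=EV$, we therefore have $0<c=v-EZ\le v-r/\sqrt n$. Since $\|Z\|_2^2+\|V\|_2^2=1+c^2$,
$$\|V\|_2^2\le1-r^2+\Big(v-\frac r{\sqrt n}\Big)^2=\frac{nv^2}{k^2}+1-\Big(\frac{rk}{\sqrt n}+\frac vk\Big)^2 .$$
On the other hand, $V$ vanishes on at least one state, so the Cauchy–Schwarz inequality gives $\|V\|_2^2\ge nv^2/k^2$. Thus $rk/\sqrt n+v/k\le1$, which means that $v\le m$.

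The displayed upper bound increases with $v$ for $v\ge r/\sqrt n$, and it equals $nm^2/k^2$ at $v=m$. Hence $\|V\|_2\le\sqrt n\,m/k$. This is at most $r$ because $m\le\frac12\le k/(k+1)$. □

For three states, the extremal sets are planar, and the result corresponds to a known sharp relation among width, diameter and inradius [8]. For 1000 states and $a=1$, the theorem already forces $b>1.37$.

The restrictions found so far depend on subadditivity.

**Example 4** (exactness without subadditivity). *On any probability space, for $0<\rho\le1/\sqrt2$, the functional*
$$\mathcal R(X)=\rho\,[\sigma(X)+\sigma_-(X)-\sigma_+(X)]-EX$$
*has spread $2\rho\sigma$. It is positively homogeneous, nonincreasing and expectation-bounded, and it satisfies $\mathcal R(X+C)=\mathcal R(X)-C$.*

**Detail.** Only monotonicity needs an argument. At a nonconstant $X$, with $Y=X-EX$, the derivative of $\mathcal R$ in a direction $H\ge0$ is
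$$\rho\,E\Big[\Big(\frac Y\sigma-\frac{Y_+}{\sigma_+}-\frac{Y_-}{\sigma_-}\Big)H\Big]+\Big[\rho\Big(\frac{EY_+}{\sigma_+}+\frac{EY_-}{\sigma_-}\Big)-1\Big]EH .$$
The first term is nonpositive because $\sigma_+\le\sigma$. The second is nonpositive because the two quotients sum to at most $\sqrt{P\{Y>0\}}+\sqrt{P\{Y<0\}}\le\sqrt2$. The case of constant $H$ is immediate. For nonconstant $H$, the line $X+tH$ contains at most one constant, so continuity shows that $\mathcal R$ is nonincreasing along it. □

## 5 Other Symmetric Deviation Measures

Standard deviation is one member of the $\mathcal L^p$ family in [12, Example 6]. Each member has its own best factor.

**Example 5** (deviations from $\mathcal L^p$ norms). *Let $\mathcal N_p(X)=\|X-EX\|_p$, $1\le p\le\infty$. Suppose that $\Omega$ has a partition into $n$ equally likely events, and that a coherent risk measure satisfies $a\mathcal N_p\le\mathcal W\le b\mathcal N_p$ on $\mathcal L^\infty$ with $a>0$. Then*
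$$b\ge2^{1-1/p}\Big(a-\frac{n^{1/p}}{n-1}\Big).$$
*On an atomless space, the least possible ratio $b/a$ is $2^{1-1/p}$.*

**Detail.** We have $\mathcal N_p(1_i)\ge(1-1/n)n^{-1/p}$ and $\mathcal N_p(1_i-1_j)=(2/n)^{1/p}$. For monitors chosen by M3, property M1 gives
$$\sum_{i<j}(q_i-q_j)(1_i-1_j)=\sum_i\big(nq_i(1_i)-1\big).$$
The left side is at most $\frac12n(n-1)b(2/n)^{1/p}$. The right side is at least $n(n-1)an^{-1/p}-n$. This proves the inequality.

For $p>1$, letting $n\to\infty$ gives $b/a\ge2^{1-1/p}$. For $p=1$ that bound is trivial. Equality is achieved by $\mathcal R(X)=\|(X-EX)_-\|_p-EX$, which is coherent by [12, Examples 2 and 6]. Its spread lies between $\mathcal N_p$ and $2^{1-1/p}\mathcal N_p$. □

The largest of these factors suffices for a much wider class.

**Theorem 5** (a universal factor). *Suppose that $P$ is atomless, and put $\delta=0$, or that there are $n$ equally likely states, and put $\delta=1/n$. Let $\mathcal N$ be a lower semicontinuous, law-invariant, symmetric deviation measure on $\mathcal L^2$ with $\mathcal N(X)\le\sup X-\inf X$. Then some law-invariant, expectation-bounded coherent risk measure satisfies*
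$$\mathcal N\le\mathcal W\le2(1-\delta)\,\mathcal N\quad\text{on }\mathcal L^\infty .$$
*In both cases, no smaller constant works for all such $\mathcal N$.*

**Proof.** Write $X^*$ for the nonincreasing function on $(0,1)$ having the distribution of $X$. We use the Hardy–Littlewood rearrangement theorem, which holds on both kinds of spaces; see [7] for the atomless case. For $X\in\mathcal L^\infty$ and $Y\in\mathcal L^2$, it says that $\int_0^1X^*Y^*$ is the supremum of $E[XY]$ when either variable ranges over those with its distribution and the other is held fixed.

By [12, Theorem 3], $\mathcal N$ is the support function of
$$\mathcal B=\{Y\in\mathcal L^2\mid E[XY]\le\mathcal N(X)\text{ for all }X\}.$$
This set is symmetric, consists of variables of mean zero, and is not $\{0\}$. For $Y\in\mathcal B$ put $\hat Y=Y_+-EY_+$. Since $EY_+\le\mathcal N(1_{\{Y>0\}})\le1$, the variable $1+\hat Y$ is a probability density. Define
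$$\mathcal R(X)=-EX+\sup_{Y\in\mathcal B}\int_0^1(-X)^*\,\hat Y^* .$$
This functional is law-invariant. By the rearrangement theorem it is a supremum of expected losses under probability densities, so it is coherent. It is expectation-bounded because two nonconstant, nonincreasing functions on $(0,1)$ have positive covariance. The identity $Y=\hat Y-\widehat{(-Y)}$ gives $\mathcal W(X)\ge E[XY]$ for all $Y\in\mathcal B$, and hence $\mathcal W\ge\mathcal N$.

For the upper bound, fix $Y\ne0$ in $\mathcal B$. The function $L(t)=\int_0^tY^*$ is concave and vanishes at 0 and 1. It takes its maximum $M=EY_+$ at $t_0=P\{Y>0\}\in[\delta,1)$. The corresponding function for $\hat Y$ is
$$\hat L(t)=L(\min\{t,t_0\})-tM .$$
For $\delta\le t\le t_0$ we have $\hat L(t)\le(1-t)L(t)$. For $t\ge t_0$, concavity gives $\hat L(t)=(1-t)M\le(1-t_0)L(t)$. Both functions are linear on $[0,\delta]$. Therefore $\hat L\le(1-\delta)L$ throughout.

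For bounded $X$, integration by parts now gives
$$\int_0^1X^*\hat Y^*\le(1-\delta)\int_0^1X^*Y^*\le(1-\delta)\,\mathcal N(X).$$
The last step uses the rearrangement theorem and the law invariance of $\mathcal N$. Applying this to $X$ and $-X$ yields $\mathcal W\le2(1-\delta)\mathcal N$.

Sharpness follows from Example 5 with $p=\infty$. In the atomless case, take $\mathcal N=\mathcal N_\infty$. With $n$ states, take $\mathcal N=a\mathcal N_\infty$ for $a=n/(n-1)$. This is dominated by the range, and Example 5 forces $b\ge2=2(1-\delta)a$. □

## 6 Minimization of Spread or Variance

Two functionals can differ in value and still lead to nearly the same decisions. We show that the gap in Theorem 3 persists in optimization. It appears in the simplest case of the linear constraints in [12, Section 5], namely two assets with equal expected returns and no short sales.

**Theorem 6** (loss of variance efficiency). *Let $P$ be atomless, and let $\mathcal R$ be coherent and expectation-bounded. For every $K<2$ there are $X_0,X_1\in\mathcal L^\infty$ with equal means such that, among the portfolios $X_t=(1-t)X_0+tX_1$, $0\le t\le1$, every minimizer $X_{t^*}$ of $\mathcal W$ has*
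$$\sigma^2(X_{t^*})>K\min_{0\le t\le1}\sigma^2(X_t).$$
*Conversely, if $\mathcal R$ attains a pair $(a,\sqrt2a)$, then a minimizer of $\mathcal W$ over any subset of $\mathcal L^\infty$ has at most twice the infimum of the variance over that set.*

**Proof.** The converse is immediate from Definition 2. In the first assertion, the means can be equalized afterwards by adding constants. Note that $\mathcal W$ is positive on nonconstant variables.

Suppose first that $\mathcal W/\sigma$ has infimum zero on those variables. Choose $X_1$ with $\sigma(X_1)=1$, and then $X_0$ with $\sigma(X_0)=2$ and $\mathcal W(X_0)\le\mathcal W(X_1)/12$. A minimizer satisfies
$$t^*\mathcal W(X_1)-\mathcal W(X_0)\le\mathcal W(X_{t^*})\le\mathcal W(X_0).$$
Hence $t^*\le\frac16$ and $\sigma(X_{t^*})\ge2-3t^*\ge\frac32$. The minimum variance is at most 1, so the assertion holds.

Suppose instead that $\mathcal W\ge a\sigma$ for some $a>0$. Take a partition into $n$ equally likely events, with monitors $q_i$ from M3. By M1, some pair $i\ne j$ has
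$$q_i(1_j)+q_j(1_i)\le\frac2{n-1}.$$
Label this pair so that $\mathcal W(1_i)\le\mathcal W(1_j)$. For $\varepsilon>0$ put
$$X_0=\frac{1_i}{\mathcal W(1_i)},\qquad X_1=-\frac{(1+\varepsilon)1_j}{\mathcal W(1_j)},\qquad \eta=\frac{2n}{a(n-1)^{3/2}} .$$
Both $\mathcal W(1_i)$ and $\mathcal W(1_j)$ are at least $a\sqrt{n-1}/n$. So M2 gives
$$\mathcal W(X_t)\ge(q_i-q_j)(X_t)\ge(1-\eta)(1+\varepsilon t).$$
Since $\mathcal W(X_0)=1$, every minimizer has $t^*\le\eta/(\varepsilon(1-\eta))$ once $\eta<1$. This bound tends to zero as $n\to\infty$.

The variables $X_0$ and $X_1$ have positive covariance and disjoint supports, and $\|X_1\|_2\le(1+\varepsilon)\|X_0\|_2$. Consequently
$$\sigma^2(X_{t^*})\ge(1-t^*)^2\Big(1-\frac1n\Big)\|X_0\|_2^2,\qquad \sigma^2(X_{1/2})\le\frac{(1+\varepsilon)^2}2\,\|X_0\|_2^2 .$$
Taking $\varepsilon$ small and then $n$ large makes the ratio of these two bounds exceed $K$. □

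## 7 Conclusions

We have measured how far symmetrization can close the gap, noted in [12], between coherency and standard deviation. On bounded random variables, $w\sigma$ is the spread of a coherent risk measure exactly when $w\kappa(P)\le1$. Where no positive multiple is possible, the best approximation factor is $\sqrt2$, and the lower semideviation already achieves it. On atomless spaces, the corresponding worst-case cost in portfolio variance is a factor 2.

Two questions remain for unequal probabilities. When $\kappa(P)<\infty$, we have described all attainable pairs with $b=a$ or $b\ge\sqrt2a$, but not all those in between. With finitely many states and expectation-boundedness required, Proposition 4 locates the largest exact multiple only up to an absolute constant.

## References

[1] G. Alefeld, H. Schneider, On Square Roots of M-Matrices, *Linear Algebra and its Applications* **42** (1982), 119–132.

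[2] M. Ang, J. Sun, Q. Yao, On the Dual Representation of Coherent Risk Measures, arXiv:1502.06155.

[3] A. Arman, A. Bondarenko, F. Nazarov, A. Prymak, D. Radchenko, Small Volume Bodies of Constant Width, arXiv:2405.18501.

[4] S. Artstein-Avidan, D.I. Florentin, An In-Depth Study of Ball-Bodies, arXiv:2505.09200.

[5] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, Coherent Measures of Risk, *Mathematical Finance* **9** (1999), 203–228.

[6] F. Bellini, T. Fadina, R. Wang, Y. Wei, Parametric Measures of Variability Induced by Risk Measures, *Insurance: Mathematics and Economics* **106** (2022), 270–284.

[7] H. Föllmer, A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, third edition, de Gruyter, 2011.

[8] M.A. Hernández Cifre, Is There a Planar Convex Set with Given Width, Diameter, and Inradius?, *American Mathematical Monthly* **107** (2000), 893–900.

[9] H. Jung, Über die kleinste Kugel, die eine räumliche Figur einschliesst, *Journal für die reine und angewandte Mathematik* **123** (1901), 241–257.

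[10] P.A. Krokhmal, Higher Moment Coherent Risk Measures, *Quantitative Finance* **7** (2007), 373–387.

[11] D.B. Madan, A. Cherny, Markets as a Counterparty: An Introduction to Conic Finance, *International Journal of Theoretical and Applied Finance* **13** (2010), 1149–1177.

[12] R.T. Rockafellar, S. Uryasev, M. Zabarankin, *Deviation Measures in Risk Analysis and Optimization*, Research Report 2002-7, Department of Industrial and Systems Engineering, University of Florida, version of June 8, 2003.
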